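# NORMALIZATION AND THE PRIVILEGED BASIS OF DROPOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout acts on coordinates, but a normalized layer can be rotated and widened without changing its function. We ask which coordinates dropout prefers. If the normalization radius is replaced by a constant, the dropout error depends only on second moments of the data. We prove that with the true radius, minimizing this error performs independent component analysis. For an orthonormal head and sparse sources, every global minimizer of a sufficiently wide layer assigns each neuron to exactly one source. Local minimizers at the error level of a random initialization are also aligned, so gradient flow recovers the sources. No activation function or sparsity penalty is involved. In high dimension, we find a sharp transition at four neurons per three sources, whatever the dropout probability. Below this ratio, optimal neurons mix sparse sources completely. Above it, alignment appears, and two neurons per source already give asymptotically complete alignment. Alignment persists when there are more features than dimensions.

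## 1 INTRODUCTION

A linear map followed by RMS normalization and a linear head has no preferred basis. Dropout breaks this symmetry, and training can then reduce the loss by moving among parametrizations of one function. We ask where this motion ends and whether the resulting neurons have a meaning.

Anonymous (2027) approximates dropout before normalization by one scalar rescaling, obtained by fixing the radius. That work shows that the remaining error decreases under replication and depends on the basis. It averages the numerator variance over random bases and leaves the best basis undetermined.

At fixed radius the layer is linear, and dropout equalizes its neurons (Mianjy et al., 2018). For whitened data and an orthonormal head, this criterion cannot distinguish a neuron that reads one feature from a neuron that reads a mixture.

The fluctuations of the radius make this distinction. Dropping a neuron removes a vector from the numerator and also shortens the radius. Along the signal, the second effect cancels half of the first. Noise is therefore cheaper when it points along the signal, which favors neurons aligned with sparse features. This mechanism determines the optimal basis even when the radius concentrates.

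**Contributions.** First, we expand the true dropout error with a remainder that is uniform in the dimension, the width, and the basis. At redundancy $k$, the fourth moments of the activations enter with coefficient $1/k-3/4$ (Theorem 2).

Second, we determine the alignment of global minimizers at fixed redundancy. It undergoes a transition at $k=4/3$ (Theorem 3). We also treat features in superposition (Theorem 4).

Finally, we prove the main result, exact identification of sparse sources at finite width (Theorem 7). The same theorem excludes mixed local minimizers at the error level of a random initialization, which gives recovery by gradient flow (Corollary 8). These results concern the actual Bernoulli dropout loss. Complete proofs are in Appendix B.

## 2 RELATED WORK

**Dropout and normalization.** Our model, the scalar target, and the replication and rotation constructions come from Anonymous (2027). Ellmen et al. (2026) correct the expectation gap caused by dropout before LayerNorm. Wieczorek et al. (2026) replace the normalization statistic by its mean in variance propagation. We study what such a replacement discards.

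**Implicit bias of dropout.** The closest optimization result is that of Mianjy et al. (2018), who characterize the minimizers of linear dropout networks by equalization. Goyal et al. (2001) study the related optimality of equal-norm tight frames under erasures. Nested dropout recovers principal components (Rippel et al., 2014). None of these criteria uses more than second moments, so none can separate whitened sources.

**Privileged bases.** Elhage et al. (2023) investigate why transformers develop preferred coordinates. Marshall & Kirchner (2024) connect dropout to redundant, polysemantic codes. Sparse or disentangled neurons have been obtained from nonnegativity (Whittington et al., 2023) and from noise combined with ReLU (Bricken et al., 2023). Our only nonlinearity is the rotation-invariant radius.

**Fourth-moment methods.** Identification by an explicit fourth-moment objective is classical (Kaiser, 1958; Comon, 1994; Rohe & Zeng, 2023). Such objectives have been analyzed for one direction (Delfosse & Loubaton, 1995), orthogonal dictionaries (Zhai et al., 2020), and overcomplete dictionaries (Qu et al., 2020). Le et al. (2011) combine a sparsity penalty with approximate tight frames. We use the extremal principle behind these methods and show that dropout with normalization supplies the objective by itself. Our reduction to a potential for one neuron follows the mean-field viewpoint of Chizat & Bach (2018).

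## 3 FROM CHANGES OF COORDINATES TO A QUARTIC LAW

**Local setting.** Let $h\in\mathbb R^p$, $p\ge2$, be a random representation with $\|h\|=1$ and $\Sigma=\mathbb Ehh^\top$. A *lift* is a matrix $L\in\mathbb R^{N\times p}$ with $L^\top L=I_p$. Its rows $v_1,\dots,v_N$ are the neurons, and $k=N/p$ is the redundancy. We replace $h$ by $u=Lh$ and the head $A$ by $AL^\top$. This preserves the output without dropout. Replication and rotation are special cases.

Fix a keep probability $q\in\,]0,1[$. Let $\zeta_i=\beta_i/q-1$ with independent $\beta_i\sim\mathrm{Bernoulli}(q)$, and let $\rho=(1-q)/q$. With $u_\zeta=(\mathbf 1+\zeta)\odot u$, the dropout output and the scalar target of Anonymous (2027) are

$$\ell_\zeta=c+\frac{AL^\top u_\zeta}{\sqrt{\|u_\zeta\|^2+\varepsilon}},\qquad \ell_T=c+\frac{Ah}{\bar r},\qquad \bar r^2=\frac1q+\varepsilon .$$

When $\varepsilon=0$, we set $0/0=0$. The target is the same for every lift.

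**Objective.** We minimize

$$\mathcal R(L)=\mathbb E_h\mathbb E_\zeta\|\ell_\zeta-\ell_T\|^2 \tag{1}$$

over all lifts. This is both the error of the scalar approximation and the dropout training loss for the labels $\ell_T$.

We write $h$ in the basis of its sources. The objective has no access to this basis: if the data are $Oh$ for an unknown orthogonal $O$, then $L$ is replaced by $LO^\top$. Put $n_i=\|v_i\|^2\le1$, so that $\sum_in_i=p$. Define the imbalance and the alignment by

$$H(L)=\frac1N\sum_i(kn_i-1)^2,\qquad \mathcal A(L)=\frac1p\sum_i\max_jL_{ij}^2\in\,]0,1].$$

The alignment equals one exactly when no neuron reads more than one source.

**Proposition 1 (The fixed radius does not see the sources).** *Let $\mathcal R_{\rm fr}$ denote (1) with the random radius replaced by $\bar r$. If $\Sigma=I_p/p$ and $A^\top A=I_p$, then*

$$\mathcal R_{\rm fr}(L)=\frac{\rho}{\bar r^2}\,\frac{1+H(L)}{k}.$$

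Thus every lift with equal row norms is optimal at fixed radius. The next theorem identifies the term that separates these lifts.

**Theorem 2 (Quartic law).** *Let $\varepsilon=0$ and $A^\top A=I_p$. For any lift and any unit vector $h$, put $w_i=u_i^2$, $S_r=\sum_iw_i^r$, and $V=\sum_in_iw_i$. Then*

$$\frac{\mathbb E_\zeta\|\ell_\zeta-\ell_T\|^2}{1-q}=V-\frac34S_2+(1-\rho)\sum_in_iw_i^2+\rho S_2V+O(S_3), \tag{2}$$

*with an implied constant depending only on $q$. In particular, if $H(L)=0$,*

$$\frac{\mathbb E_\zeta\|\ell_\zeta-\ell_T\|^2}{1-q}=\underbrace{\frac1k}_{\text{fixed radius}}+\underbrace{\Big(\frac1k-\frac34\Big)\|u\|_4^4}_{\text{random radius}}+O(\|u\|_6^6). \tag{3}$$

The term $-3/4$ is the variance removed by halving the noise along $h$. The term $1/k$ is the amplification of the orthogonal noise by the random radius. They balance at $k=4/3$ for every $q$.

## 4 THE OPTIMAL BASIS AT FIXED REDUNDANCY

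Throughout this section, $\varepsilon=0$ and $A^\top A=I_p$. The constants $C$ and $s_0$ depend only on $q$.

**Exchangeable sources.** Suppose that the law of $h$ is invariant under signed permutations of the coordinates. Define

$$s=\big(\mathbb E\|h\|_6^6\big)^{-1/2},\qquad \lambda=ps\big(\mathbb Eh_1^4-3\,\mathbb Eh_1^2h_2^2\big),\qquad \gamma=\lambda\Big(\frac34-\frac1k\Big).$$

Here $s\in[1,p]$ is an effective number of active sources, and $\lambda$ is a normalized excess kurtosis. If $h$ has exactly $r$ nonzero entries of equal size, then $s=r$ and $\lambda=1-3(r-1)/(p-1)$.

**Theorem 3 (Transition at redundancy 4/3).** *If $s\ge s_0$, every global minimizer $L$ of $\mathcal R$ satisfies the following.*

1. *If $\gamma<0$, then $\displaystyle\mathcal A(L)^2\le\frac2p+\frac{C}{|\gamma|ks}$.*
2. *If $\gamma>0$, then $\displaystyle\mathcal A(L)\ge\frac1{2k^3}-\frac{C}{\gamma ks}$.*
3. *If $\gamma>0$ and $k$ is an integer, then $\displaystyle\mathcal A(L)\ge1-\frac{C}{\gamma ks}$.*

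Fix $k$ and let $s\to\infty$, with $\lambda$ bounded below by a positive constant. The alignment tends to zero if $k<4/3$ and stays bounded away from zero if $k>4/3$. It tends to one for $k=2,3,\dots$

For negative kurtosis the two sides are exchanged. At the original width $k=1$, dropout therefore recovers light-tailed sources and mixes sparse ones.

**Features in superposition.** Let $f_1,\dots,f_K\in\mathbb R^p$ be unit vectors with $\sum_af_af_a^\top=(K/p)I_p$ and $|f_a^\top f_b|\le\mu$ for $a\ne b$. Let $h$ be uniform on these vectors.

**Theorem 4 (More features than dimensions).** *Assume $s_0\le K/p\le1/\mu$, and let $N$ be a multiple of $K$. Every global minimizer satisfies*

$$\frac1p\sum_i\max_a(v_i^\top f_a)^2\ \ge\ 1-6\sqrt{\mu K/p}-\frac Ck .$$

For $\mu=O(p^{-1/2})$, the right side tends to one throughout $p\ll K\ll p^{3/2}$. Almost all weight then lies in neurons close to a single feature. The theorem does not assert that every feature receives a neuron.

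## 5 EXACT IDENTIFICATION IN WIDE LAYERS

We now fix $p$, $q$, $A$, the law of $h$, and a stabilizer $\varepsilon>0$, and let $N$ grow. The objective is smooth on the manifold of lifts. With $\theta=1/(1+q\varepsilon)$, define the cost of one neuron by

$$\Phi(v)=(1-q)\,\theta\;\mathbb E_h\Big[(v^\top h)^2\,\big\|A\big(v-\tfrac\theta2(v^\top h)h\big)\big\|^2\Big]. \tag{4}$$

**Proposition 5 (Best constant over all lifts).** *If $A$ is injective and $\Sigma\succ0$, then*

$$\lim_{N\to\infty}N\min_L\mathcal R(L)=\sigma^2,\qquad \sigma=\inf\Big\{\sum_a\sqrt{\Phi(f_a)}\ :\ \sum_af_af_a^\top=I_p\Big\},$$

*where the infimum is over finite families.*

For direct dropout, this gives the best constant in the inverse square root law of Anonymous (2027). We next determine which lifts attain it.

**Sparse sources.** Suppose that the law of $h$ is invariant under sign changes of the coordinates and that $\Sigma\succ0$. With $y=v\odot v$,

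$$\mathbb E(v^\top h)^4=y^\top\mathcal Ky,\qquad \mathcal K_{jj}=\mathbb Eh_j^4,\qquad \mathcal K_{jl}=3\,\mathbb Eh_j^2h_l^2\quad(j\ne l).$$

We call the law *sparse* if $\mathcal K$ is positive definite on $\mathbf 1^\perp$. For exchangeable sources, this means $\lambda>0$. The condition also allows sources with different distributions.

**Lemma 6 (Independent scale mixtures are sparse).** *Let $x_j=\sigma_jg_j$, where all variables $\sigma_j,g_j$ are independent, $g_j$ is standard normal, and $\sigma_j\ge0$ is not almost surely constant. Then the law of $h=x/\|x\|$, conditional on $x\ne0$, is sparse.*

This covers any combination of Laplace, Student, and Bernoulli–Gaussian sources, with arbitrary scales.

A *second-order critical point* is a lift at which the Riemannian gradient of $\mathcal R$ vanishes and the Riemannian Hessian is positive semidefinite. Every local minimizer is such a point.

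**Theorem 7 (Dropout identifies the sources).** *Assume that $A^\top A=I_p$ and that the law of $h$ is sparse.*

1. *For all $B,\eta>0$, the following holds for all sufficiently large $N$. At every second-order critical point with $\mathcal R(L)\le B/N$, every row is nonzero and lies within angle $\eta$ of a source axis. Every axis has such a row.*
2. *For all sufficiently large $N$, every global minimizer has exactly one nonzero entry in each row. Moreover, $\sigma=\sum_j\sqrt{\Phi(e_j)}$, and the fraction of rows that read source $j$ tends to $\sqrt{\Phi(e_j)}/\sigma$.*

The zeros in the second statement are exact. An unknown orthogonal mixing matrix can be read from the optimal weights, up to signs and order. This includes whitened data, for which Proposition 1 gives no information about that matrix.

**Corollary 8 (Recovery by gradient flow).** *Under the assumptions of Theorem 7, start the Riemannian gradient flow of $\mathcal R$ at a uniformly random lift. The flow converges. For every $\eta>0$, its limit satisfies the conclusion of Theorem 7(1) with probability tending to one as $N\to\infty$.*

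## 6 CONCLUSION

The mean squared radius gives dropout its scalar effect, and the fluctuations of the radius give it a preferred basis. With enough redundancy, this basis consists of the sparse sources of the data.

We have treated one RMS-normalized layer without a bypass, the population loss, and parametrizations given by lifts. The identification theorems assume an orthonormal head. For other heads, second moments compete with fourth moments in (4). The width required in Theorem 7 is not explicit. We report no experiments and do not claim that this mechanism explains the bases of existing pretrained models.

## A PROOF ROADMAP

| Result | Key proof idea |
|---|---|
| Theorem 2 | Split the error along and across $h$. The normalized vector is bounded, which controls small radii. |
| Theorems 3 and 4 | Absorb the effect of unequal row norms into $H$, then compare with explicit lifts. |
| Proposition 5 | The output depends on the mask through one $p\times p$ matrix. |
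| Theorem 7(1) | Each neuron satisfies a second-order inequality. The constraint $L^\top L=I_p$ forces equality on average. |
| Theorem 7(2) | Sign symmetry and strict convexity across the axes remove the small entries exactly. |

## B COMPLETE PROOFS

### B.1 Proofs for Section 3

*Proof of Proposition 1.* At fixed radius the error vector is $\bar r^{-1}\sum_i\zeta_iu_iAv_i$. Its mean square is $\rho\bar r^{-2}\sum_in_i^2/p$. The numbers $kn_i$ have mean one, so

$$\frac kp\sum_in_i^2=\frac1N\sum_i(kn_i)^2=1+H. \tag{5}$$

This proves the formula. □

*Proof of Theorem 2.* Put

$$b_i=u_i(v_i-u_ih),\qquad Z=\sum_i\zeta_ib_i,\qquad \xi=\sum_i\zeta_iw_i\in[-1,\rho].$$

Then $Z\perp h$ and $L^\top u_\zeta=(1+\xi)h+Z$. Since $(1+\zeta_i)^2=(1+\zeta_i)/q$, we also have $\|u_\zeta\|^2=(1+\xi)/q$. Hence

$$\|\ell_\zeta-\ell_T\|^2=q\big(\sqrt{1+\xi}-1\big)^2+q\,\frac{\|Z\|^2}{1+\xi}. \tag{6}$$

If $\xi=-1$, then $Z=0$, and (6) holds with our convention. The last term is at most one because $\|L^\top u_\zeta\|\le\|u_\zeta\|$.

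We use three facts:

$$S_2^2\le S_3,\qquad \|b_i\|^2=w_i(n_i-w_i)\le w_i,\qquad \Big\|\sum_it_ib_i\Big\|^2\le\sum_it_i^2w_i. \tag{7}$$

The first is Cauchy–Schwarz with $\sum_iw_i=1$. The third holds because $\sum_it_ib_i$ is the projection of $L^\top(t\odot u)$ onto $h^\perp$.

Uniformly on $[-1,\rho]$, we have $(\sqrt{1+\xi}-1)^2=\xi^2/4-\xi^3/8+O(\xi^4)$. Independence gives $\mathbb E\xi^2=\rho S_2$, $\mathbb E\xi^3=O(S_3)$, and $\mathbb E\xi^4=O(S_2^2)=O(S_3)$. The first term of (6) therefore has mean $q\rho S_2/4+O(S_3)$.

For the second term, write

$$\frac{\|Z\|^2}{1+\xi}=\|Z\|^2(1-\xi+\xi^2-\xi^3)+\xi^4\,\frac{\|Z\|^2}{1+\xi}.$$

The remainder has mean at most $\mathbb E\xi^4/q=O(S_3)$. We have $\mathbb E\zeta_i^3=\rho(\rho-1)$. With $c_4$ the fourth cumulant of $\zeta_i$, independence and (7) give

$$\begin{aligned}
\mathbb E\|Z\|^2&=\rho(V-S_2),\\
\mathbb E\|Z\|^2\xi&=\rho(\rho-1)\Big(\sum_in_iw_i^2-S_3\Big),\\
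\mathbb E\|Z\|^2\xi^2&=\rho^2S_2(V-S_2)+2\rho^2\Big\|\sum_iw_ib_i\Big\|^2+c_4\sum_iw_i^2\|b_i\|^2=\rho^2S_2V+O(S_3).
\end{aligned}$$

By the moment-cumulant formula, $\mathbb E\|Z\|^2\xi^3$ is a linear combination, with coefficients depending only on $q$, of

$$S_3\sum_i\|b_i\|^2,\qquad S_2\sum_iw_i\|b_i\|^2,\qquad \Big\langle\sum_iw_ib_i,\sum_iw_i^2b_i\Big\rangle,\qquad \sum_iw_i^3\|b_i\|^2 .$$

Each has absolute value at most $S_3$ by (7). Adding the terms and using $q\rho=1-q$ proves (2). Setting $n_i=1/k$ gives (3). □

### B.2 Proofs for Section 4

A minimizer exists. Indeed, (6) is lower semicontinuous in $L$, Fatou's lemma preserves this property, and the lifts form a compact set.

**Lemma 9 (Averaged quartic law).** *Suppose $\Sigma=I_p/p$ and $\mathbb E(v^\top h)^6\le\tau/p$ for all unit $v$. Then every lift satisfies*

$$\Big|\frac{k\mathcal R(L)}{1-q}-1-H+\Big(\frac34-\frac1k\Big)k\,\mathbb ES_2\Big|\le\frac H4+C\tau\Big(\frac1k+H\Big).$$

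*Proof.* Write $n_i=1/k+d_i$. Then $|d_i|\le1$ and $(k/p)\sum_id_i^2=H$. The right side of (2) equals

$$V+\Big(\frac1k-\frac34\Big)S_2+(1-\rho)\sum_id_iw_i^2+\rho S_2\sum_id_iw_i+O(S_3).$$

Let $\Gamma=\sum_id_i^2w_i$. By Cauchy–Schwarz and (7), the two terms containing $d_i$ have total size at most $C\sqrt{\Gamma S_3}\le\Gamma/4+C^2S_3$. Since $\mathbb Ew_i=n_i/p$, we have $k\mathbb EV=1+H$ and $k\mathbb E\Gamma\le H$. Finally,

$$k\,\mathbb ES_3\le\tau\frac kp\sum_in_i^3\le4\tau\frac kp\sum_i(k^{-3}+d_i^2)=4\tau\Big(\frac1k+H\Big).\qquad\square$$

**Lemma 10 (Weighted alignment).** *If $0\le m_i\le n_i$ and $\alpha=p^{-1}\sum_im_i$, then*

$$\frac kp\sum_in_im_i\le1+\frac32H-\frac{1-\alpha}2 .$$

*Proof.* Put $r_i=n_i-m_i$. We claim that $kn_ir_i\ge r_i/2-kd_i^2/2$. This is clear if $d_i\ge0$. Otherwise $kr_i\le1$, and the claim follows from $k|d_i|r_i\le kr_i^2/2+kd_i^2/2$. Sum over $i$, divide by $p$, and subtract from (5). □

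*Proof of Theorem 3.* Symmetry gives $\Sigma=I_p/p$. Put $b=\mathbb Eh_1^2h_2^2$. By Cauchy–Schwarz, $b\le\mathbb Eh_1^4\le1/(ps)$, so $|\gamma|\le3/2$. For a unit vector $v$, Khintchine's and Jensen's inequalities give

$$\mathbb E(v^\top h)^6\le15\,\mathbb E\Big(\sum_jv_j^2h_j^2\Big)^3\le15\,\mathbb Eh_1^6=\frac{15}{ps^2}.$$

Set $Q(L)=(k/p)\sum_{i,j}L_{ij}^4$. Expanding the fourth moments and using (5),

$$k\,\mathbb ES_2=3bp(1+H)+\lambda Q/s .$$

Apply Lemma 9 with $\tau=15/s^2$, and recall that $bp\le1/s$. For $s\ge s_0$ and a number $c_0$ independent of $L$,

$$\Big|\frac{k\mathcal R(L)}{1-q}-c_0-H+\frac{\gamma Q}s\Big|\le\frac H2+\frac C{ks^2}.$$

Let $L$ be a minimizer, and let $L'$ be any lift with $H(L')=0$. Comparing their risks yields

$$\frac s2H(L)+\gamma\big(Q(L')-Q(L)\big)\le\frac C{ks}. \tag{8}$$

With $m_i=\max_jL_{ij}^2$, we have

$$\frac kp\sum_im_i^2\le Q\le\frac kp\sum_in_im_i=\mathcal A+\frac kp\sum_id_im_i\le\mathcal A+\sqrt{HQ}.$$

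Together with Cauchy–Schwarz and Lemma 10, this gives

$$\mathcal A^2\le Q,\qquad Q\le2\mathcal A+H,\qquad Q\le1+\frac32H-\frac{1-\mathcal A}2. \tag{9}$$

We choose one comparison lift for each statement. Taking $s_0\ge5$ lets the first term of (8) absorb the multiples of $H$ in (9).

1. Use the columns $\sqrt{2/N}\cos(2\pi fi/N)$ and $\sqrt{2/N}\sin(2\pi fi/N)$ for $1\le f\le\lfloor p/2\rfloor$. Add the constant unit column if $p$ is odd. If $N=p$ is even, replace the last pair by the constant and alternating unit columns. This lift has $H=0$ and squared entries at most $2/N$, so $Q(L')\le2/p$. Use the first inequality of (9).

2. The top $p\times p$ block of that lift has squared Frobenius norm $p/k$ and singular values at most one. Its nuclear norm is thus at least $p/k$. Multiply the lift on the right by an orthogonal matrix that makes this block positive semidefinite. Row norms are unchanged, and the block has trace at least $p/k$. By convexity, $Q(L')\ge k^{-3}$. Use the second inequality of (9).

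3. Take $k$ copies of each row $e_j/\sqrt k$, so that $Q(L')=1$. Use the third inequality of (9). □

*Proof of Theorem 4.* In this proof put $s=K/p$ and $\omega=3\sqrt{\mu s}\le3$. For a unit vector $v$, order the numbers $t_a=(v^\top f_a)^2$ decreasingly. They sum to $s$. Gershgorin's theorem for the Gram matrix gives $\sum_{a\le r}t_a\le1+(r-1)\mu$. Hence $t_a\le1/r+\mu$ for $a>r$. With $r=\lceil\sqrt{s/\mu}\rceil$,

$$\sum_at_a^2\le t_1\big(1+(r-1)\mu\big)+\Big(\frac1r+\mu\Big)s\le t_1+\omega. \tag{10}$$

In particular, Lemma 9 applies with $\tau=4/s$. Define $Q(L)=(k/p)\sum_{i,a}(v_i^\top f_a)^4$, so that $k\mathbb ES_2=Q/s$.

The lift with $N/K$ copies of each row $f_a/\sqrt k$ has $H=0$ and $Q\ge1$. For $s\ge s_0$, a minimizer therefore satisfies

$$\frac s2H+\Big(\frac34-\frac1k\Big)(1-Q)\le\frac Ck .$$

Let $m_i=\max_a(v_i^\top f_a)^2$ and $\alpha=p^{-1}\sum_im_i$. By (10), (5), and Lemma 10,

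$$1-Q\ge\frac{1-\alpha}2-\omega-\frac92H.$$

Take $s_0\ge7$. Since $k\ge s$, the coefficient $3/4-1/k$ lies in $[1/2,3/4]$, and the terms in $H$ have nonnegative sum. Thus $1-\alpha\le2\omega+C/k$. □

### B.3 Reduction of wide layers to a quartic

From now on, constants may depend on $p$, $q$, $\varepsilon$, $A$, the law of $h$, and the stated bounds, but not on $N$. Assume that $A$ is injective and $\Sigma\succ0$.

For a lift, the matrix $Y=\sum_i\zeta_iv_iv_i^\top$ lies in $\mathcal Y=\{Y=Y^\top:-I\preceq Y\preceq\rho I\}$. We have $\mathcal R(L)=\mathbb E_\zeta\Psi(Y)$, where

$$\Psi(Y)=\mathbb E_h\Big\|A\Big(\frac{(I+Y)h}{r}-\frac h{\bar r}\Big)\Big\|^2,\qquad r^2=\frac{1+\xi}q+\varepsilon,\qquad \xi=h^\top Yh.$$

On $\mathcal Y$, we have $\varepsilon\le r^2\le r_+^2:=q^{-2}+\varepsilon$. The integrand therefore extends holomorphically to a neighborhood independent of $h$, and $\Psi$ is real analytic near $\mathcal Y$.

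The derivative of $(1+\xi)/r$ with respect to $\xi$ is at least $1/(2r_+)$. Splitting along and across $h$ shows that the vector to which $A$ is applied has norm at least $\|Yh\|/(2r_+)$. Also $\Psi$ and its gradient vanish at zero. Thus $\Psi(Y)$ is comparable to $\|Y\|_F^2$ on $\mathcal Y$. Since $\mathbb E\|Y\|_F^2=\rho\sum_in_i^2$, every lift satisfies

$$C^{-1}\sum_in_i^2\le\mathcal R(L)\le C\sum_in_i^2. \tag{11}$$

The quadratic Taylor polynomial of $\Psi$ at zero is

$$\Psi_2(Y)=q\theta\,\mathbb E_h\big\|A\big(Yh-\tfrac\theta2(h^\top Yh)h\big)\big\|^2,$$

and $\mathbb E_\zeta\Psi_2(Y)=\sum_i\Phi(v_i)$.

Extend $\Psi$ from a neighborhood of $\mathcal Y$ to a smooth function of compact support. Under the assumptions of Theorem 7, $\Psi$ is invariant under conjugation by diagonal sign matrices. We average the extension over these matrices to keep that invariance. Now $\mathcal R(L)=\mathbb E\Psi(Y)$ is defined for all $N\times p$ matrices. Write

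$$\mathcal R(L)=\sum_i\Phi(v_i)+F(L).$$

**Lemma 11 (Remainder and its derivatives).** *For every $N\times p$ matrix with $\sum_in_i^2\le B'/N$,*

$$|F|\le CN^{-3/2},\qquad \|\nabla_{v_i}F\|\le CN^{-1/2}\|v_i\|^3,\qquad \|\nabla^2F\|_{\rm op}\le CN^{-1/2}\max_in_i .$$

*Proof.* The function $\Psi_3=\Psi-\Psi_2$ has bounded third derivatives and vanishes to second order at zero. Hence $|\Psi_3(Y)|\le C\|Y\|_F^3$ and $\|\nabla^2\Psi_3(Y)\|\le C\|Y\|_F$. For deterministic matrices $X_i$, independence gives

$$\mathbb E\Big\|\sum_i\zeta_iX_i\Big\|_F^4\le C\Big(\sum_i\|X_i\|_F^2\Big)^2.$$

This proves the first bound.

Put $G_i=\mathbb E[\zeta_i\nabla\Psi_3(Y)]$. The matrix $Y-\zeta_iv_iv_i^\top$ is independent of $\zeta_i$, so

$$\|G_i\|=\big\|\mathbb E\,\zeta_i\big(\nabla\Psi_3(Y)-\nabla\Psi_3(Y-\zeta_iv_iv_i^\top)\big)\big\|\le Cn_i(\mathbb E\|Y\|_F+n_i)\le Cn_iN^{-1/2}.$$

The second bound follows from $\nabla_{v_i}F=2G_iv_i$.

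For a direction $\Delta$ with rows $\delta_i$, put $Y'=\sum_i\zeta_i(v_i\delta_i^\top+\delta_iv_i^\top)$. Then

$$\nabla^2F[\Delta,\Delta]=2\sum_i\delta_i^\top G_i\delta_i+\mathbb E\,\nabla^2\Psi_3(Y)[Y',Y'].$$

Both terms are at most $CN^{-1/2}\sum_in_i\|\delta_i\|^2$ in absolute value. For the second, use Cauchy–Schwarz and the fourth-moment bound. □

*Proof of Proposition 5.* Since $\|v-\frac\theta2(v^\top h)h\|\ge\|v\|/2$, we have $\Phi(v)\ge C^{-1}\|v\|^4$.

Fix nonzero vectors $f_a$ with $\sum_af_af_a^\top=I_p$. Choose integers $k_a$ summing to $N$ and asymptotically proportional to $\sqrt{\Phi(f_a)}$. Take $k_a$ copies of the row $f_a/\sqrt{k_a}$. By Lemma 11,

$$N\mathcal R=N\sum_a\frac{\Phi(f_a)}{k_a}+o(1)\longrightarrow\Big(\sum_a\sqrt{\Phi(f_a)}\Big)^2.$$

This proves the upper bound. By (11), minimizers then satisfy the hypothesis of Lemma 11. For them, Cauchy–Schwarz gives

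$$N\mathcal R\ge\Big(\sum_i\sqrt{\Phi(v_i)}\Big)^2-o(1)\ge\sigma^2-o(1).\qquad\square$$

*Proof of Lemma 6.* Sign invariance and $\Sigma\succ0$ are immediate. Let $\mathbb E_t$ denote expectation under the law tilted by $e^{-t\|x\|^2}$. The identity $\|x\|^{-4}=\int_0^\infty te^{-t\|x\|^2}dt$ gives

$$\mathbb P(x\ne0)\,\mathbb E(v^\top h)^4=\int_0^\infty t\;\mathbb E\big[e^{-t\|x\|^2}\big]\;\mathbb E_t(v^\top x)^4\,dt.$$

Under the tilt, the coordinates remain independent Gaussian scale mixtures. Their conditional variances $\tau_j=\sigma_j^2/(1+2t\sigma_j^2)$ are bounded and nonconstant. With $y=v\odot v$,

$$\mathbb E_t(v^\top x)^4=3\Big(\sum_jy_j\mathbb E_t\tau_j\Big)^2+3\sum_jy_j^2\operatorname{Var}_t(\tau_j).$$

This quadratic form in $y$ is positive definite, and so is its integral. □

### B.4 Proof of exact identification

Assume the hypotheses of Theorem 7. With $y=v\odot v$ and $\nu_j=\mathbb Eh_j^2$, formula (4) becomes

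$$\Phi(v)=y^\top My,\qquad M=(1-q)\theta\Big[\frac{\mathbf 1\nu^\top+\nu\mathbf 1^\top}2-\Big(\theta-\frac{\theta^2}4\Big)\mathcal K\Big].$$

Sparsity provides $\kappa>0$ such that

$$a^\top Ma\le-\kappa\|a\|^2\qquad\text{whenever }a\perp\mathbf 1. \tag{12}$$

We have $M_{jj}=\Phi(e_j)>0$. Taking $a=e_j-e_l$ in (12) gives

$$M_{jl}>\tfrac12(M_{jj}+M_{ll})\ge\sqrt{M_{jj}M_{ll}}\qquad(j\ne l). \tag{13}$$

*Proof of Theorem 7(1).* It suffices to show that every sequence of second-order critical points with $N\to\infty$ and $\mathcal R\le B/N$ has a subsequence along which the conclusion holds.

**Step 1: all rows are small.** By (11), Lemma 11 applies. There is a symmetric Lagrange multiplier $\Lambda$ such that

$$\nabla_{v_i}\mathcal R=4\Lambda v_i,\qquad \mathcal H[\Delta]:=\nabla^2\mathcal R[\Delta,\Delta]-4\operatorname{Tr}(\Delta\Lambda\Delta^\top)\ge0 \tag{14}$$

for all $i$ and all $\Delta$ for which $L^\top\Delta$ is skew-symmetric.

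Since $4\Lambda=\sum_i(\nabla_{v_i}\mathcal R)v_i^\top$, we obtain $\|\Lambda\|\le C\sum_in_i^2\le C/N$. Taking the inner product of the first equation with $v_i$ gives

$$\Phi(v_i)+O(N^{-1/2}n_i^2)=v_i^\top\Lambda v_i.$$

As $\Phi(v_i)\ge C^{-1}n_i^2$, it follows that $\max_in_i\le C/N$ for large $N$. Consequently, the quadratic form $\mathcal H$ has operator norm at most $C/N$ on all of $\mathbb R^{N\times p}$.

**Step 2: conditions on one neuron.** For a unit vector $g\in\mathbb R^p$, the direction

$$\Delta=e_ig^\top-\tfrac12L(v_ig^\top+gv_i^\top)$$

is admissible in (14). Its Frobenius distance from $e_ig^\top$ is at most $\|v_i\|\le CN^{-1/2}$. Hence $\mathcal H[e_ig^\top]\ge-CN^{-3/2}$.

Put $z_i=\sqrt Nv_i$. These vectors are uniformly bounded. By Lemma 11, uniformly in $i$,

$$\big\|\tfrac14\nabla\Phi(z_i)-N\Lambda z_i\big\|\le CN^{-1/2},\qquad \tfrac14\nabla^2\Phi(z_i)-N\Lambda\succeq-CN^{-1/2}I .$$

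Pass to a subsequence along which $N\Lambda\to\Lambda_\infty$ and the empirical measure of the $z_i$ converges to a measure $\pi$. Then $\int zz^\top d\pi=I_p$.

For $z\in\mathbb R^p$, whose coordinates we now write $z(j)$, define the symmetric matrix

$$D_z=\operatorname{diag}\big(M(z\odot z)\big)-\Lambda_\infty .$$

Let $\Omega$ be the set of $z$ satisfying the limiting conditions

$$D_zz=0,\qquad D_z+2\operatorname{diag}(z)M\operatorname{diag}(z)\succeq0. \tag{15}$$

By compactness, $\max_i\operatorname{dist}(z_i,\Omega)\to0$, and $\pi$ is supported on $\Omega$.

**Step 3: almost every neuron is aligned.** Take $z\in\Omega\setminus\{0\}$ and $g=e_j-z(j)z/\|z\|^2$. Since $D_zz=0$, we have $g^\top D_zg=(D_z)_{jj}$. Since $g\perp z$, we have $z\odot g\perp\mathbf 1$. Conditions (12) and (15) give

$$(D_z)_{jj}\ge2\kappa\|z\odot g\|^2\ge2\kappa\,z(j)^2\Big(1-\frac{z(j)^2}{\|z\|^2}\Big)^2. \tag{16}$$

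The off-diagonal second moments of $\pi$ vanish, and the off-diagonal entries of $D_z$ do not depend on $z$. Therefore

$$\int z(j)^2(D_z)_{jj}\,d\pi=\int z(j)\,(D_zz)(j)\,d\pi=0 .$$

Multiply (16) by $z(j)^2$ and integrate. For $\pi$-almost every $z$ and every $j$, we obtain $z(j)^2\in\{0,\|z\|^2\}$. Thus $\pi$ is supported on the axes.

**Step 4: every neuron is aligned.** Since $\int z(j)^2d\pi=1$, each axis contains a nonzero point of $\Omega$. At that point, $D_zz=0$ reads $\Lambda_\infty e_j=M_{jj}z(j)^2e_j$. Hence $\Lambda_\infty=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with every $\lambda_j>0$.

The second condition in (15) now excludes $z=0$. For any $z\in\Omega$, the matrix $D_z$ is diagonal, so $(D_z)_{jj}=0$ whenever $z(j)\ne0$. By (16), $z$ lies on an axis. We conclude that

$$\Omega\subseteq\Big\{\pm\sqrt{\lambda_j/M_{jj}}\;e_j:\ 1\le j\le p\Big\}. \tag{17}$$

All rescaled rows approach this finite set uniformly. Say that a row has type $j$ if it is close to axis $j$. By $\int z(j)^2d\pi=1$, the fraction of rows of type $j$ tends to $\alpha_j=M_{jj}/\lambda_j>0$. □

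*Proof of Theorem 7(2).* By (13), $\sqrt{\Phi(v)}\ge\sum_jv(j)^2\sqrt{M_{jj}}$ for every $v$. Summing over any family with $\sum_af_af_a^\top=I_p$ gives $\sigma\ge\sum_j\sqrt{M_{jj}}$. The standard basis attains this value.

Consider any sequence of global minimizers with $N\to\infty$. By Proposition 5, the preceding proof applies, and we pass to its subsequence. It suffices to prove the conclusions along that subsequence.

**Step 1: the allocation.** By (17) and Lemma 11,

$$N\mathcal R(L)\longrightarrow\int\Phi\,d\pi=\sum_j\frac{M_{jj}}{\alpha_j}.$$

This limit equals $\sigma^2$, and $\sum_j\alpha_j=1$. Equality in Cauchy–Schwarz forces

$$\alpha_j=\sqrt{M_{jj}}/\sigma,\qquad \lambda_j=\sigma\sqrt{M_{jj}} .$$

At a point of (17) on axis $j$, the restriction of $\frac14\nabla^2\Phi-\Lambda_\infty$ to $e_j^\perp$ is diagonal. Its entries are

$$\frac{M_{jl}\lambda_j}{M_{jj}}-\lambda_l=\sigma\Big(\frac{M_{jl}}{\sqrt{M_{jj}}}-\sqrt{M_{ll}}\Big)>0\qquad(l\ne j), \tag{18}$$

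where positivity follows from (13).

**Step 2: symmetry.** Write $L=L_0+W$, where $L_0$ keeps only entry $j$ of each row of type $j$. The rows of $W$ are uniformly $o(N^{-1/2})$. Split $\Lambda=\Lambda_{\rm d}+\Lambda_{\rm o}$ into its diagonal and off-diagonal parts. Then $\|\Lambda_{\rm o}\|=o(1/N)$. Define

$$J(X)=\mathcal R(X)-2\operatorname{Tr}(X\Lambda_{\rm d}X^\top),\qquad X\in\mathbb R^{N\times p}.$$

This function is unchanged when any row or column of $X$ is negated. Negating column $l$ and all rows of type $l$ fixes $L_0$. It negates position $(i,l)$ for every row $i$ of another type. The partial derivative of $J$ at $L_0$ vanishes at each such position, so $\langle\nabla J(L_0),W\rangle=0$.

**Step 3: exact zeros.** Along the segment from $L_0$ to $L$, all rescaled rows remain uniformly close to (17). Lemma 11 gives $\|\nabla^2F\|_{\rm op}=O(N^{-3/2})$ there. By (18), there is $c_1>0$ such that, for large $N$,

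$$\langle\nabla J(L),W\rangle=\int_0^1\nabla^2J(L_0+tW)[W,W]\,dt\ge\frac{c_1}N\|W\|_F^2. \tag{19}$$

On the other hand, (14) gives $\nabla J(L)=4L\Lambda_{\rm o}$. Both $L^\top L$ and $L_0^\top L_0$ are diagonal. Expanding $0=\operatorname{Tr}(\Lambda_{\rm o}L_0^\top L_0)$ with $L_0=L-W$ therefore gives

$$2\operatorname{Tr}(\Lambda_{\rm o}L^\top W)=\operatorname{Tr}(\Lambda_{\rm o}W^\top W).$$

It follows that

$$\langle\nabla J(L),W\rangle=2\operatorname{Tr}(\Lambda_{\rm o}W^\top W)=o(1/N)\,\|W\|_F^2 .$$

Together with (19), this forces $W=0$ for large $N$. □

### B.5 Proof for gradient flow

*Proof of Corollary 8.* We use two known results.

- Every gradient trajectory of a real analytic function on a compact real analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, consider the fixed points whose differential has an eigenvalue of modulus greater than one. The initial points whose iterates converge to such a fixed point form a null set (Lee et al., 2019).

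The first result gives convergence. Apply the second to the time-one map of the flow, whose differential at a critical point is $\exp(-\operatorname{Hess}\mathcal R)$. The limit is almost surely a second-order critical point.

For a uniformly random lift, $\mathbb E\sum_in_i^2=p(p+2)/(N+2)$. By (11) and Markov's inequality, the initial risk is at most $B/N$ with probability at least $1-C/B$, where $C$ does not depend on $B$. The risk does not increase along the flow. Apply Theorem 7(1), let $N\to\infty$, and then let $B\to\infty$. □
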